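# The Number of Trading Rounds Needed for Chance-Constrained Coupling of Convex Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnected electricity markets can exchange only a limited number of quotes before an intraday interval closes. We determine how many are needed when each tie-line may end with a mismatch above a tolerance $m$ in a long-run fraction $t$ of intervals. For convex markets with price-taking operators, we give a neighbor-to-neighbor mechanism that meets this standard on every tie-line, at a long-run planned cost no greater than that of an omniscient operator. The number of rounds that a tie-line requires depends only on $m$, $t$ and a conditional moment bound on its own efficient trade. It is independent of the network, the cost functions and the correlation between areas. If efficient trades have Gaussian tails of scale $\sigma$, then $O((\sigma/m)\log^{3/2}(1/t))$ rounds suffice. On worst-case networks this order is also necessary, even with unlimited messages, provided $m/\sigma$ is small and $t$ is at most of order $(m/\sigma)^2/\log(1/t)$. Matching bounds hold in the corresponding range for every tail law with regularly growing moments. For second moments we find the exact number of rounds. With tariffs tuned to the distribution, $k$ rounds bound the mismatch matrix of every interface by that of its efficient trade divided by $4k^2$, up to an arbitrarily small error. In the worst case, no coordinator that posts convex tariffs achieves this in $k-1$ rounds.

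**Index Terms.** Market coupling, flexibility trading, chance constraints, decentralized optimization, round complexity.

## I. Introduction

Neighboring electricity markets can absorb forecast errors more cheaply if they revise their day-ahead exchanges shortly before delivery. Khazaei, Eksin, Khatami and Garcia [1] proposed an architecture for such flexibility trading with three aims. Any number of operators should be able to participate. Each should keep its own clearing model and reliability standard. The outcome should match that of an omniscient operator.

Their guarantees concern the limit of infinitely many trading rounds. An intraday market has a deadline, however, and each round requires every operator to clear its market again. When the deadline arrives, the two ends of a tie-line generally disagree, and the disagreement is itself a reliability risk. The architecture scales only if every operator can control this risk in a number of rounds that does not grow with the interconnection.

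In this paper we show that this is possible and determine the number of rounds. The main idea is to place a chance constraint on the outcome of the negotiation, and to let each tie-line learn a price for that constraint.

### A. Literature Review

Decentralized multi-area dispatch is surveyed in [2]. For general convex costs, ADMM and Peaceman–Rachford splitting have an ergodic $O(1/k)$ rate [3]–[5]. These results bound the Euclidean norm of all mismatches in terms of the norm of an optimal primal–dual solution. With $N$ comparable tie-lines, the resulting bound for one tie-line is of order $\sqrt N/k$. Recent work accelerates such methods by learning a preconditioner during the solve [6].

Sherman's area convexity [7], refined in [8], solves suitably normalized box-constrained linear problems to uniform accuracy $\delta$ in $O(\delta^{-1}\log N)$ iterations. Logarithmic dependence on the network size also appears in local flow algorithms [9] and in methods that collect all data within clusters [10], [11]. Locality bounds for smooth, strongly convex costs depend on a condition number [12]. Floréen et al. [13] show that max–min linear programs have no constant-round approximation scheme, even on networks of bounded degree. These works concern a single instance. We know of no earlier characterization of the rounds needed to meet a separate chance constraint on every link.

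Several of our tools come from elsewhere. Letting the slope of a tariff grow with the accumulated mismatch is inspired by Sherman's regularizer [7]. Deriving prices from a potential follows cost-function market makers [14] and the Burkholder method in online learning [15]. The update between intervals is related to virtual queues [16] and adaptive conformal inference [17]. Our lower bounds use graphs of large girth, as in [10], [13], and hidden chains of constraints, as in [18], [19].

### B. Scope and Contributions

We use a black-box convex clearing model like that of [1]. Operators respond to posted tariffs as price takers. Strategic misreporting, studied in [20], is outside our scope. We do not rely on the convergence results of [1].

1. **A mechanism with a network-independent number of rounds** (Theorems 1 and 2). Under a conditional moment bound on efficient trades, every tie-line meets its own long-run chance constraint, with no long-run loss in planned cost. No smoothness, bound on prices or independence between areas is needed. The size of the system enters the number of missed intervals only through an additive logarithmic term.
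2. **A matching lower bound** (Theorems 3 and 4). Suppose that efficient trades are dominated by a random variable $\xi$ with regularly growing moments, and put $\Lambda=\|\xi\|_{\ln(1/t)}/m$. If $\Lambda$ lies between a constant and $t^{-1/2}$, the worst-case number of rounds is $\Theta(\Lambda\ln(1/t))$. The lower bound covers all neighbor-to-neighbor mechanisms, including those that disclose entire market models.
3. **An exact law for second moments** (Theorem 5). With slopes drawn from a lottery tuned to the distribution, $k$ rounds attain the factor $1/(4k^2)$ on all interfaces at once, up to an arbitrarily small error. On some two-area black-box markets, a coordinator that posts convex tariffs cannot save even one round.

## II. A Fixed-Round Mechanism for Trading Flexibility

### A. Black-box Market Clearing

Let $\mathcal A$ be a finite set of areas and $\mathcal I$ a finite set of scalar *tie variables*, each shared by two areas. A controllable tie-line contributes its flow. A tie-line governed by DC power flow contributes its two terminal angles. All variables are adjustments to a schedule fixed before the interval, such as the day-ahead schedule.

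Let $\mathcal I_a$ be the set of variables of area $a$. Its clearing problem is summarized by a private function
$$c_a:\mathbb R^{\mathcal I_a}\to[0,\infty].$$
The value $c_a(y_a)$ is the least cost of an internal dispatch compatible with the boundary *plan* $y_a$. It is infinite if there is no such dispatch.

**Assumption 1.** Every $c_a$ is proper, closed and convex.

This covers generation limits, ramping limits and line capacities. It also covers the aggregate chance constraint of [1], which is a linear inequality once the demand quantile is given.

Write $C(y)=\sum_a c_a(y_a)$ for the *planned cost*. A *schedule* $x\in\mathbb R^{\mathcal I}$ gives both ends of each variable the same value. Its restriction to $\mathcal I_a$ is $x_a$, and $C(x)=\sum_a c_a(x_a)$.

Order the two ends $a,b$ of each variable $i$, and put $\epsilon_{a,i}=1$ and $\epsilon_{b,i}=-1$. When trading stops, the midpoint of the two plans is scheduled. Each end must then depart from its plan by $|r_i|$, where
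$$r_i=\tfrac12(y_{a,i}-y_{b,i})$$
is the *mismatch*.

### B. Reliability and Efficiency

Trading is repeated in intervals $\tau=1,2,\dots$ with random costs $c_a^\tau$. These may be arbitrarily dependent across areas. Let $\mathcal F_\tau$ denote the history up to the end of interval $\tau$, and write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$.

Each variable has a tolerance $m_i>0$ and a risk level $t_i\in(0,1)$. It *misses* in interval $\tau$ if $|r_i^\tau|>m_i$. Let $M_i(T)$ count its misses in the first $T$ intervals.

**Definition 1.** A mechanism is *reliable* if $\limsup_T \mathbb E M_i(T)/T\le t_i$ for every $i$. It is *efficient* if its plans $y^\tau$ satisfy
$$\limsup_{T\to\infty}\frac1T\sum_{\tau\le T}\mathbb E\big[C^\tau(y^\tau)-\inf_x C^\tau(x)\big]\le0 .$$

Efficiency here refers to planned cost. Section III accounts for the cost of absorbing mismatches within the tolerance.

### C. Decentralized Iterative Mechanism

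The two ends of each variable keep a common ledger $(P,Q)$. The entry $P$ accumulates their scaled disagreement on price, and $Q$ accumulates their disagreement on quantity. They also choose an integer *order* $p\ge2$. The order determines a potential $U(P,Q)$, an increasing function $g$, and constants $K$ and $\gamma$.

For $p=2$,
$$U=\tfrac12(P^2+Q^2),\qquad g(u)=u,\qquad K=\tfrac12,\qquad\gamma=2 .$$

For $p\ge3$, put $\rho=\big(P^2+(Q/(16p))^{2p-2}\big)^{1/(2p-2)}$ and
$$U=\frac{p-1}{p}\rho^p,\qquad g(u)=\operatorname{sgn}(u)\Big[\Big(\rho+\frac{|u|}{8p}\Big)^{p-1}-\rho^{p-1}\Big],$$
$$K=16p,\qquad \gamma=\frac1{2p(8p)^p}.$$

Let $U_P,U_Q$ be the partial derivatives of $U$. They and $g$ are always evaluated at the ledger held at the start of a round.

Variable $i$ also carries a *reliability price* $w_i>0$. If an interval has $k$ rounds, the tariff posted to area $a$ on this variable is
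$$\phi_{a,i}(y)=\omega_i\Big[\epsilon_{a,i}U_Q\,y+\int_0^{\,y+U_P}g(u)\,du\Big],\qquad \omega_i=\frac{k\,w_i}{\gamma_i(km_i)^{p_i}} . \tag{1}$$

**Algorithm 1: One trading interval**

1. Set every ledger to $(0,0)$.
2. For $j=1,\dots,k$:
   - (*Market clearing*) Each area finds the minimizer $y_a^j$ of $c_a(y_a)+\sum_{i\in\mathcal I_a}\phi_{a,i}(y_{a,i})$. It records the prices $\pi^j_{a,i}=-\phi_{a,i}'(y^j_{a,i})$.
   - (*Information exchange*) The two ends of each variable exchange $y^j_{a,i}$ and $y^j_{b,i}$.
   - (*Ledger update*) With $u=y^j_{a,i}+U_P$ and $v=y^j_{b,i}+U_P$, they add to the ledger
$$\Delta P=-g(u)-g(v),\qquad \Delta Q=u-v . \tag{2}$$
3. (*Settlement*) Area $a$ adopts the plan $\bar y_a=\frac1k\sum_jy_a^j$ and is paid $\Pi_a=\frac1k\sum_j\langle\pi_a^j,y_a^j\rangle$.
4. (*Reliability price update*) Multiply $w_i$ by $e^{1-t_i}$ if variable $i$ missed, and by $e^{-t_i}$ otherwise.

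The tariffs are differentiable, strictly convex and superlinear, so each clearing problem has a unique solution. When all orders equal 2, step 2 is Peaceman–Rachford splitting. For higher orders, a tariff steepens as the disagreement on its own variable accumulates.

### D. Guarantees

The analysis has three steps. We first establish two properties of a single ledger. We then sum over the network to obtain an inequality for one interval. Finally, the reliability prices turn this aggregate inequality into a guarantee for each variable.

**Lemma 1.** For every order, every ledger and all real $u,v,z,x$, the increments (2) satisfy
$$U(P+\Delta P,Q+\Delta Q)-U(P,Q)\le U_P\Delta P+U_Q\Delta Q+ug(u)+vg(v). \tag{3}$$
Moreover,
$$U(P,2z)+Px\ge\gamma\big(|z|^p-|Kx|^p\big). \tag{4}$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Under Assumption 1, the following hold for all $k\ge1$ and all positive reliability prices.

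(a) For every schedule $x$,
$$C(\bar y)+\sum_i w_i\Big|\frac{r_i}{m_i}\Big|^{p_i}\le C(x)+\sum_i w_i\Big|\frac{K_ix_i}{km_i}\Big|^{p_i}. \tag{5}$$

(b) Every area satisfies $c_a(\bar y_a)-\Pi_a\le c_a(0)$. On every variable, the payments to the two ends sum to at most zero.

*Proof.* See Appendix B. ∎

By part (b), no area's planned cost net of payments exceeds its cost without trade, and no tie-line needs a subsidy. We now state the main result of this section.

**Theorem 2.** Let Assumption 1 hold in every interval. Let $(x^\tau)$ be any adapted sequence of schedules such that, for constants $G$ and $\sigma_i$,
$$\mathbb E\,C^\tau(x^\tau)\le G,\qquad \mathbb E\big[|x_i^\tau|^{p_i}\mid\mathcal F_{\tau-1}\big]\le\sigma_i^{p_i}\quad\text{a.s.} \tag{6}$$
Suppose that
$$k\ge K_i\Big(\frac2{t_i}\Big)^{1/p_i}\frac{\sigma_i}{m_i}\qquad\text{for all }i. \tag{7}$$
Run Algorithm 1 from any initial prices $w_i^1>0$, and put $V=\sum_iw_i^1$. Then, for all $T$ and $i$,
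$$\sum_{\tau\le T}\mathbb E\,C^\tau(\bar y^\tau)\le\sum_{\tau\le T}\mathbb E\,C^\tau(x^\tau)+2V, \tag{8}$$
$$\mathbb E M_i(T)\le t_iT+\ln\frac{2(TG+2V)}{w_i^1}. \tag{9}$$
In particular, the mechanism is reliable. It is efficient if the schedules $x^\tau$ are optimal.

*Proof.* See Appendix C. ∎

Two choices of order give simple sufficient conditions for (7):
$$p_i=2:\quad k\ge\frac{\sigma_i}{m_i\sqrt{2t_i}};\qquad\qquad p_i=\max\{3,\lceil\ln(2/t_i)\rceil\}:\quad k\ge\frac{44\,p_i\sigma_i}{m_i}. \tag{10}$$
For Gaussian tails of scale $\sigma$ we have $\sigma_i=O(\sigma\sqrt{p_i})$. The second choice then gives the bound $O((\sigma/m)\ln^{3/2}(1/t))$.

**Remark 1.** Suppose each efficient trade has conditional root mean square at most ten times its tolerance, and $t_i=0.05$. Then 32 rounds of order 2 suffice on any network. Higher orders give the optimal dependence on $t$, but we have not optimized their constant. For Gaussian trades, order 2 gives the smaller bound until $t$ is of order $10^{-7}$.

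**Remark 2.** The algorithm does not use $G$ or $\sigma_i$. If the areas are self-sufficient with bounded expected cost, Theorem 2 also applies to $x^\tau=0$. The mechanism is then reliable for *every* $k$, and $k$ only determines which schedules the cost guarantee covers.

## III. Delivery Compared with the Omniscient Benchmark

An operator ultimately needs to deliver the midpoint schedule within its internal limits. It can arrange this by withholding a margin.

Let $f_a^\tau$ be the true clearing cost of area $a$, satisfying Assumption 1. Let $x^{*\tau}$ minimize $f^\tau=\sum_af_a^\tau$ over schedules. This is the omniscient benchmark, which withholds no margin.

**Assumption 2.** There are constants $b_i>0$ and $G$ such that
$$F^\tau=\sum_a\sup\{f_a^\tau(z):|z_i|\le b_i\text{ for all }i\in\mathcal I_a\}$$
has expectation at most $G$ in every interval.

This is stronger than the self-sufficiency assumed in [1]. It requires enough controllable resources to move each boundary variable separately by a small amount. It is used only in this section.

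Fix $\delta\in(0,1)$, and let area $a$ choose its own standard $t_a\in(0,1)$. For a variable with ends $a,b$, set
$$m_i=\delta b_i,\qquad t_i=\min\{t_a/|\mathcal I_a|,\ t_b/|\mathcal I_b|\}.$$
Each area clears with the cost
$$c_a^\tau(y)=\sup\{f_a^\tau(y+z):|z_i|\le m_i\text{ for all }i\in\mathcal I_a\}.$$

**Corollary 1.** Suppose Assumption 2 holds, $x^{*\tau}$ satisfies the moment bounds in (6), and $k$ satisfies (7). Then area $a$ can deliver the midpoint schedule, at no more than its planned cost, in an expected long-run fraction at least $1-t_a$ of intervals. Moreover,
$$\sum_{\tau\le T}\mathbb E\,C^\tau(\bar y^\tau)\le\sum_{\tau\le T}\mathbb E\big[(1-\delta)f^\tau(x^{*\tau})+\delta F^\tau\big]+2V .$$

*Proof.* Each $c_a^\tau$ is closed, convex and almost surely finite at zero. Writing $(1-\delta)x^*+z=(1-\delta)x^*+\delta(z/\delta)$ and using convexity gives
$$C^\tau\big((1-\delta)x^{*\tau}\big)\le(1-\delta)f^\tau(x^{*\tau})+\delta F^\tau\le F^\tau .$$
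Apply Theorem 2 to the schedules $(1-\delta)x^{*\tau}$. If no variable of area $a$ misses, its true cost at the midpoint is at most $c_a^\tau(\bar y_a^\tau)$, which is finite. Summing (9) over $\mathcal I_a$ bounds the number of other intervals. ∎

The corollary does not price the emergency actions that may be needed after a miss.

## IV. Optimality of the Number of Rounds

### A. Chance Constraints

**Definition 2.** A mechanism is *$k$-round local* if each area's plan is a function of:

- the current cost functions of the areas within $k$ hops;
- the past of the whole system;
- shared randomness that is independent of the current costs.

The mechanism may depend on the network and on the distribution of the costs.

This class contains every protocol with $k$ neighbor-to-neighbor exchanges per interval, whatever the size of its messages. In particular, it contains Algorithm 1.

**Theorem 3.** Let $k\ge0$ and $\ell\ge1$ be integers, let $m>0$, and let $\xi\ge0$ be a random variable. There are a network with at most three controllable tie-lines per area, and i.i.d. intervals with finite piecewise linear convex costs, with the following properties.

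(a) Each interval has a schedule of zero cost in which every $|x_i|$ is at most a copy of $\xi$.

(b) If an efficient $k$-round local mechanism is reliable with common tolerance $m$ and common risk level $t$, then
$$t\ge\frac{\Pr(\xi\ge6\ell m)}{\ell\;2^{4k/\ell+11}} . \tag{11}$$

*Proof.* See Appendix D. ∎

The hard instance is a regional shortage. The region can be supplied from outside, but the operators near its center cannot see where it ends.

To compare the two bounds, consider all networks with i.i.d. intervals that satisfy Assumption 1 and have an optimal schedule $x^*$ of finite expected cost, with each $|x_i^*|$ stochastically dominated by $\xi$. Let $k^*(\xi,m,t)$ be the least $k$ for which every such system has a reliable and efficient $k$-round local mechanism.

**Theorem 4.** For every $\kappa\ge2$ there are positive constants $c_1,c_2,\Lambda_0$ with the following property. Suppose that
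$$0<\|\xi\|_{2q}\le\kappa\|\xi\|_q<\infty\qquad\text{for all }q\ge1,$$
and put $\Lambda=\|\xi\|_{\ln(1/t)}/m$. If $\Lambda_0\le\Lambda\le t^{-1/2}$, then
$$c_1\,\Lambda\ln\frac1t\ \le\ k^*(\xi,m,t)\ \le\ c_2\,\Lambda\ln\frac1t .$$
Algorithm 1 attains the upper bound.

*Proof.* See Appendix E. ∎

Within this range of parameters, Theorem 4 gives the following orders.

| Tail of the efficient trade | Worst-case number of rounds |
|---|---|
| Bounded by $\sigma$ | $\Theta\big((\sigma/m)\ln(1/t)\big)$ |
| Gaussian with scale $\sigma$ | $\Theta\big((\sigma/m)\ln^{3/2}(1/t)\big)$ |
| Exponential with scale $\sigma$ | $\Theta\big((\sigma/m)\ln^{2}(1/t)\big)$ |

### B. Second Moments

An *interface* $J$ is the set of variables shared by one pair of areas. Give each interface a positive definite slope matrix $W_J$ and a vector ledger. Run steps 1–3 of Algorithm 1 with
$$U=\tfrac12\big(P^\top W_J^{-1}P+Q^\top W_JQ\big),\qquad g(u)=W_Ju,\qquad\omega=1. \tag{12}$$
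The two ends thus face the tariffs $\pm U_Q^\top y+\frac12(y+U_P)^\top W_J(y+U_P)$.

We compare this with a *$k$-round coordinator* that knows the distribution of the costs. In each round it posts an arbitrary finite convex tariff to every area, using all earlier replies and its own randomness. Each area returns its optimal plan of least norm. The coordinator finally names a schedule $\hat x$. Each area may then choose any feasible plan $y_a$, and its mismatch is $y_a-\hat x_a$. The mechanism (12) is a special case.

**Theorem 5.** (a) Consider one interval whose random costs satisfy Assumption 1. Let $x$ be a random schedule with finite expected cost and finite matrices $S_J=\mathbb E\,x_Jx_J^\top$. For all $k\ge1$ and $\eta>0$ there is a finite lottery over $(W_J)_J$, drawn independently of the costs, such that
$$\mathbb E\,C(\bar y)\le\mathbb E\,C(x)+\eta,\qquad \mathbb E\,r_Jr_J^\top\preceq\frac{S_J+\eta I}{4k^2}\quad\text{for every }J .$$

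(b) Let $k\ge0$ and $\theta<\frac1{(2k+1)(2k+2)}$. There is a random two-area black-box market, with sufficiently many tie variables and an optimal schedule with second-moment matrix $S\succ0$, on which no $k$-round coordinator bounds the second-moment matrices of both areas' mismatches by $\theta S$.

*Proof.* See Appendix F. ∎

Since $\frac1{4k^2}<\frac1{(2k-1)2k}$, the guarantee in (a) takes exactly $k$ rounds in the worst case.

If adjustments are measured from the mean efficient schedule, $S_J$ is the covariance of the efficient trade. Part (a) then covers every linear function of an interface, such as its contribution to an internal line flow. Up to $\eta$, the root mean square mismatch of that function is at most its efficient standard deviation divided by $2k$.

## V. Conclusion

Convex markets with price-taking operators can be coupled, to a given tolerance and long-run reliability, in a number of rounds governed by the moments of each tie-line's own efficient trade. The size of the interconnection does not enter this number. Our bounds match up to constants for strict standards and regularly growing moments. For second moments they match exactly among mechanisms based on convex tariffs.

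We have not determined the optimal number of rounds when $t$ is much larger than $\Lambda^{-2}$. The networks in Theorem 3 have large girth, so special topologies may need fewer rounds. Robustness to operators who anticipate their effect on later tariffs also remains open.

## Appendix A: The Proof of Lemma 1

For $p=2$, (3) is the identity $\frac12(u+v)^2+\frac12(u-v)^2=u^2+v^2$. Inequality (4) follows from $\frac12P^2+Px\ge-\frac12x^2$.

Let $p\ge3$. Put $n=p-1\ge2$, $s=p/n$ and $H(Q)=(Q/(16p))^n$. Then $U=\Phi(\zeta)$, where
$$\zeta=(P,H(Q)),\qquad\Phi(\zeta)=|\zeta|^s/s .$$
The function $\Phi$ is convex and continuously differentiable. We have
$$|\zeta|=\rho^n,\qquad|\nabla\Phi(\zeta)|=|\zeta|^{1/n}=\rho,\qquad |Q|/(16p)\le\rho .$$

*Proof of (3).* Put
$$\mu=\max\{|u|,|v|\},\qquad h=\frac{\mu}{8p},\qquad D=(\rho+h)^n-\rho^n=g(\mu).$$
We may assume $h>0$. Then $|\Delta P|\le2D$, $|\Delta Q|/(16p)\le h$, and
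$$ug(u)+vg(v)\ge\mu D=8phD. \tag{13}$$

Let $\Delta H=H(Q+\Delta Q)-H(Q)$. Binomial expansion gives $|\Delta H|\le D$. Since $\binom nj\le\frac n2\binom n{j-1}$ for $j\ge2$, it also gives
$$\rho\,|\Delta H-H'(Q)\Delta Q|\le\sum_{j=2}^n\binom nj\rho^{n-j+1}h^j\le\tfrac12nhD. \tag{14}$$

The vector $d=(\Delta P,\Delta H)$ satisfies $|d|\le\sqrt5D$. We bound
$$B=\Phi(\zeta+d)-\Phi(\zeta)-\langle\nabla\Phi(\zeta),d\rangle$$
in two cases.

*Case 1: $nh\le\rho$.* Concavity of $a\mapsto a^{s/2}$, applied at $a=|\zeta|^2>0$, gives $B\le|d|^2/(2\rho^{n-1})$. Also,
$$D\le\rho^n(e^{nh/\rho}-1)\le(e-1)nh\rho^{n-1}.$$
Hence $B\le\frac52(e-1)nhD\le4.3\,nhD$.

*Case 2: $nh>\rho$.* We have $|\zeta+d|\le\rho^n+\sqrt5D\le\sqrt5(\rho+h)^n$ and $\rho+h\le\frac32nh$. Therefore
$$|\nabla\Phi(\zeta+d)|\le5^{1/4}(\rho+h)\le\tfrac94nh .$$
By convexity,
$$B\le\langle\nabla\Phi(\zeta+d)-\nabla\Phi(\zeta),d\rangle\le\tfrac{13}4\sqrt5\,nhD\le7.3\,nhD .$$

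By the chain rule, the increase in $U$ minus $U_P\Delta P+U_Q\Delta Q$ equals
$$B+\partial_2\Phi(\zeta)\,\big(\Delta H-H'(Q)\Delta Q\big).$$
By (14), this is at most $7.8\,nhD$ in both cases. Comparing with (13) proves (3).

*Proof of (4).* We have $2U\ge(|P|^s+|H|^s)/s$. Young's inequality gives $|P|^s/s+2Px\ge-|2x|^p/p$. At $Q=2z$ we have $|H|^s=|z/(8p)|^p$. Since $s\le p$,
$$2(U+Px)\ge\frac1p\Big(\Big|\frac z{8p}\Big|^p-|2x|^p\Big)=2\gamma\big(|z|^p-|16px|^p\big).\qquad∎$$

## Appendix B: The Proof of Theorem 1

Fix a variable $i$ with ends $a,b$, and fix a round. By (1),
$$\pi_{a,i}=-\omega_i\big(U_Q+g(u)\big),\qquad\pi_{b,i}=-\omega_i\big(-U_Q+g(v)\big).$$
Hence $\pi_{a,i}+\pi_{b,i}=\omega_i\Delta P$. Since $y_{a,i}=u-U_P$ and $y_{b,i}=v-U_P$,
$$\pi_{a,i}y_{a,i}+\pi_{b,i}y_{b,i}=-\omega_i\big[U_P\Delta P+U_Q\Delta Q+ug(u)+vg(v)\big].$$
Let $(P_i,Q_i)$ be the final ledger. Summing over rounds and using (3) and $U(0,0)=0$, we obtain
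$$\sum_j\big(\pi^j_{a,i}y^j_{a,i}+\pi^j_{b,i}y^j_{b,i}\big)\le-\omega_iU(P_i,Q_i)\le0. \tag{15}$$
We also have $\sum_j(\pi^j_{a,i}+\pi^j_{b,i})=\omega_iP_i$ and $Q_i=2kr_i$.

The optimality condition for market clearing is $\pi_a^j\in\partial c_a(y_a^j)$. For every schedule $x$, convexity therefore gives
$$k\big(c_a(\bar y_a)-c_a(x_a)\big)\le\sum_j\langle\pi_a^j,y_a^j-x_a\rangle . \tag{16}$$
Summing over areas, and applying (15) and then (4),
$$k\big(C(\bar y)-C(x)\big)\le-\sum_i\omega_i\big[U(P_i,2kr_i)+P_ix_i\big]\le\sum_i\omega_i\gamma_i\big(|K_ix_i|^{p_i}-|kr_i|^{p_i}\big).$$
Substituting the value of $\omega_i$ proves (a). The two claims in (b) are (16) with $x=0$, and (15). ∎

## Appendix C: The Proof of Theorem 2

Let $I_i^\tau$ indicate a miss, so that $I_i^\tau\le|r_i^\tau/m_i|^{p_i}$. The price $w_i^\tau$ is $\mathcal F_{\tau-1}$-measurable and at most $e^\tau w_i^1$. By (6) and (7),
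$$\mathbb E\Big[\Big|\frac{K_ix_i^\tau}{km_i}\Big|^{p_i}\,\Big|\,\mathcal F_{\tau-1}\Big]\le\frac{t_i}2 .$$
Taking expectations in (5) gives
$$\mathbb E\,C^\tau(\bar y^\tau)+\sum_i\mathbb E\big[w_i^\tau(I_i^\tau-t_i/2)\big]\le\mathbb E\,C^\tau(x^\tau). \tag{17}$$

Put $\beta_i=(e-1)e^{-t_i}$, which lies in $[\frac12,2]$. Since $w_i^{\tau+1}=w_i^\tau e^{I_i^\tau-t_i}$ and $I_i^\tau\in\{0,1\}$,
$$\frac{w_i^{\tau+1}-w_i^\tau}{\beta_i}=w_i^\tau\Big(I_i^\tau-\frac{e^{t_i}-1}{e-1}\Big)\le w_i^\tau\Big(I_i^\tau-\frac{t_i}2\Big).$$
Insert this in (17) and sum over intervals:
$$\sum_{\tau\le T}\mathbb E\,C^\tau(\bar y^\tau)+\sum_i\frac{\mathbb E\,w_i^{T+1}}{\beta_i}\le\sum_{\tau\le T}\mathbb E\,C^\tau(x^\tau)+2V .$$
Every term on the left is nonnegative. This proves (8) and shows that $\mathbb E\,w_i^{T+1}\le2(TG+2V)$.

Finally, the update rule gives the identity
$$M_i(T)=t_iT+\ln\big(w_i^{T+1}/w_i^1\big).$$
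Jensen's inequality now yields (9). ∎

## Appendix D: The Proof of Theorem 3

We use the following consequence of the Erdős–Sachs bound [21]. For every integer $g\ge3$ there is a 3-regular graph of girth at least $g$ with fewer than $2^{g+1}$ vertices.

### A. The Market

Put $R=\lfloor k/\ell\rfloor+1$. Take a connected 3-regular graph $\Gamma$ of girth at least $2R+2$ with $n\le2^{2k/\ell+5}$ vertices. Its vertices are areas, which we call *hubs*. Replace each edge by a path of $\ell$ controllable tie-lines through $\ell-1$ *transit areas*. The network has $3n\ell/2$ tie-lines.

An area *with demand $D$* has cost $|D-\text{net import}|$. A *free* area has cost zero for every plan. In each interval, draw a copy of $\xi$ and an independent uniformly random hub $o$, the *center*. Hubs within $\Gamma$-distance $R$ of $o$ have demand $\xi$, and all other hubs are free. Transit areas always have demand zero.

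### B. Proof of (a)

By the girth condition, a hub at distance $j\in\{1,\dots,R\}$ from $o$ has one $\Gamma$-neighbor at distance $j-1$ and two at distance $j+1$. For $1\le j\le R+1$, send a flow $f_j$ toward $o$ along each path joining distance $j$ to distance $j-1$, where
$$f_1=\xi/3,\qquad f_{j+1}=(\xi+f_j)/2 .$$
Set all other flows to zero. Every demand is met exactly, and $0\le f_j\le\xi$ by induction.

### C. Proof of (b)

Put $b=6\ell m$. Fix an interval, the past, the shared randomness and a value $\xi\ge b$. Consider the fictitious input in which *all* hubs have demand $\xi$.

Assign each hub to itself. Assign each transit area and each tie-line to a hub at one end of its path. The cost of an area assigned to a hub $v$, and the mismatch of a tie-line assigned to $v$, depend only on data within $k+\ell$ hops of $v$. Every hub in that range is within $\Gamma$-distance $R$ of $v$. These costs and mismatches are therefore the same on the fictitious input as on the true input with center $v$. In particular, the plans on the fictitious input are well defined.

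Suppose that no tie-line misses on the fictitious input. Then the planned net imports of all areas sum to at most
$$2\sum_i|r_i|\le3n\ell m=nb/2 .$$
Total demand is at least $nb$, so the planned cost is at least $nb/2$. Hence, whether or not there is a miss, the fictitious input satisfies
$$\sum_i\mathbf 1\{|r_i|>m\}+\frac2{nb}\sum_ac_a(y_a)\ge1 .$$

Each term is nonnegative. It takes the same value on the true input whenever the center is its assigned hub, which happens with probability $1/n$. Averaging over everything that we fixed, the true market satisfies in every interval
$$\sum_i\Pr(|r_i|>m)+\frac2{nb}\,\mathbb E\,C(y)\ge\frac{\Pr(\xi\ge b)}n .$$

Now average over intervals. The optimal cost is zero, so efficiency makes the cost term vanish in the limit. Reliability then gives
$$\tfrac32n\ell t\ge\Pr(\xi\ge b)/n .$$
Since $n^2\le2^{4k/\ell+10}$, this proves (11). ∎

## Appendix E: The Proof of Theorem 4

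Put $L=\ln(1/t)$. The hypothesis gives $L\ge2\ln\Lambda_0$, so a large $\Lambda_0$ makes both $L$ and $\Lambda$ as large as we need.

*Upper bound.* The order $p=\lceil L+\ln2\rceil$ lies in $[3,2L]$. Hence $\|x_i^*\|_p\le\|\xi\|_{2L}\le\kappa m\Lambda$. By Theorem 2 and (10),
$$k^*\le\lceil88\kappa\Lambda L\rceil .$$

*Lower bound.* Put $q=L/(8\ln\kappa)$, which lies in $[1,L]$. Applying the moment hypothesis $\lceil\log_2(8\ln\kappa)\rceil$ times gives $\|\xi\|_q\ge c\|\xi\|_L$, where $c>0$ depends only on $\kappa$. The Paley–Zygmund inequality for $\xi^q$ gives
$$\Pr\big(\xi\ge\tfrac12\|\xi\|_q\big)\ge(1-2^{-q})^2\kappa^{-2q}\ge\tfrac14t^{1/4}.$$

Take $\ell=\lfloor\|\xi\|_q/(12m)\rfloor$. For large $\Lambda_0$,
$$1\le c\Lambda/24\le\ell\le t^{-1/2}.$$
The system of Theorem 3 with $k=k^*$ belongs to the class that defines $k^*$. Thus (11) applies, and it gives
$$2^{4k^*/\ell+13}\ge t^{-1/4}.$$
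For large $L$ it follows that $k^*\ge\ell L/16\ge c\Lambda L/384$. ∎

## Appendix F: The Proof of Theorem 5

### A. Proof of (a)

For the vector ledger (12), inequality (3) holds with equality by the parallelogram law. Completing the square gives
$$U+P^\top x_J\ge\tfrac12\big(Q^\top W_JQ-x_J^\top W_Jx_J\big).$$
The argument of Appendix B, with inner products in place of products, therefore gives
$$C(\bar y)-C(x)+\frac1{2k}\sum_J\big\langle W_J,\ 4k^2r_Jr_J^\top-x_Jx_J^\top\big\rangle\le0. \tag{18}$$

For fixed slopes $W=(W_J)_J$, define
$$D(W)=\mathbb E\,C(\bar y)-\mathbb E\,C(x),\qquad N_J(W)=4k^2\,\mathbb E\,r_Jr_J^\top-S_J .$$
These are finite by (18), because costs are nonnegative. With $A=\mathbb E\,C(x)+\sum_J\operatorname{tr}S_J$, they satisfy
$$D+\frac1{2k}\sum_J\langle W_J,N_J\rangle\le0,\qquad D+\sum_J\operatorname{tr}N_J\ge-A. \tag{19}$$

Finite lotteries realize the convex hull of the points $(D(W),(N_J(W))_J)$. Suppose that this hull misses the open convex set
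$$\{D<\eta,\ N_J\prec\eta I\text{ for all }J\}.$$
By separation there are $\alpha\ge0$ and $Z_J\succeq0$, not all zero, such that for every $W$,
$$\alpha D+\sum_J\langle Z_J,N_J\rangle\ge\eta\Big(\alpha+\sum_J\operatorname{tr}Z_J\Big)>0 .$$
Choose $W_J=2k(Z_J+\varepsilon I)/(\alpha+\varepsilon)$ with $\varepsilon>0$. By (19), the left side is then at most $\varepsilon A$. For small $\varepsilon$ this is a contradiction.

### B. Proof of (b)

Let two areas share $d$ variables, and fix a small $\eta>0$. Draw a uniformly random orthonormal family $u_1,\dots,u_{k+1}$ in $\mathbb R^d$. Let $\mathcal B$ be the ball of radius $\sqrt{k+1}$ about the origin, and define the half-spaces
$$H_0=\{y:\langle u_1,y\rangle\ge1\},\qquad H_j=\{y:\langle u_j-u_{j+1},y\rangle\le2\eta\}\quad(1\le j\le k).$$
The feasible set of area 0 is the intersection of $\mathcal B$ with the half-spaces of even index. That of area 1 is the intersection of $\mathcal B$ with those of odd index. Costs are zero on these sets and infinite elsewhere. The schedule $x=\sum_ju_j$ is feasible for both areas and hence optimal, with $S=\frac{k+1}dI$.

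Fix the coordinator's randomness. We may assume $\hat x\in\mathcal B$, because projecting onto $\mathcal B$ does not increase the distance to any feasible plan.

Consider a *surrogate run*, in which the areas answer round $j$ as if only $\mathcal B$ and $H_0,\dots,H_{j-1}$ were present. By induction, the tariffs of round $j$ depend only on $u_1,\dots,u_{j-1}$, and the following hold.

- The reply of the area holding $H_{j-1}$ depends only on $u_1,\dots,u_j$. Its omitted constraints involve only vectors $u_i$ with $i>j$.
- The reply of the other area depends only on $u_1,\dots,u_{j-1}$. Its omitted constraints involve only vectors $u_i$ with $i\ge j$.

The surrogate schedule $\hat x$ depends only on $u_1,\dots,u_k$.

If $y\in\mathcal B$ depends only on $u_1,\dots,u_j$ and $i>j$, rotational invariance gives
$$\mathbb E\langle u_i,y\rangle^2\le\frac{k+1}{d-k}.$$
Apply Chebyshev's inequality and a union bound. With probability $1-o(1)$ as $d\to\infty$, uniformly over coordinators, every surrogate reply satisfies its omitted constraints and $\langle u_{k+1},\hat x\rangle\le\eta$.

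A least-norm minimizer over a larger set that lies in a smaller set is also the least-norm minimizer over the smaller set. On the event above, the surrogate run therefore coincides with the true run.

Put $z_j=\langle u_j,\hat x\rangle$, and define the violations
$$a_0=(1-z_1)_+,\qquad a_j=(z_j-z_{j+1}-2\eta)_+\quad(1\le j\le k).$$
On the same event, telescoping gives $\sum_{j=0}^ka_j\ge1-(2k+1)\eta$. The normals of the half-spaces held by one area are mutually orthogonal. For any feasible plans $y_0,y_1$, the Bessel and Cauchy–Schwarz inequalities thus give
$$|y_0-\hat x|^2+|y_1-\hat x|^2\ge a_0^2+\frac12\sum_{j=1}^ka_j^2\ge\frac{\big(1-(2k+1)\eta\big)^2}{2k+1}.$$

If both mismatch matrices were at most $\theta S$, taking traces would bound the expectation of the left side by $2\theta(k+1)$, which is less than $1/(2k+1)$. Taking $\eta$ small and then $d$ large gives a contradiction. ∎
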